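# Zeno Behavior Is Undecidable in Averaged Event-Triggered Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average system of the distributed event-triggered Nash equilibrium seeking scheme of Rodrigues, Oliveira, Krstić and Başar. Each player of a quadratic game holds its exact pseudo-gradient component until the relative error exceeds a threshold $\sigma$. For every rational $\sigma\in(0,1)$, we construct a fixed game, with arbitrarily weak coupling and suitable gains, in which no algorithm decides from the initial actions whether Zeno behavior occurs. In a second such game, no algorithm finds a positive lower bound on the dwell time, even when one is known to exist. If diagonal dominance is relaxed to a Hurwitz game matrix, a third game makes convergence from a given initial condition undecidable, although the executions concerned share a positive dwell time. The proofs simulate a counter machine with the event times. They use exact rational data and nonsymmetric game matrices that depend on $\sigma$.

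## 1 Introduction

A Nash equilibrium of a noncooperative game is a profile of actions from which no player gains by deviating alone. Players can search for one by following the derivatives of their own payoffs. Frihauf, Krstić and Başar [2] showed that these derivatives can be estimated by sinusoidal probing, without a model of the game.

Event-triggered control saves updates by holding a signal until its error becomes too large. For a linear loop with one centralized relative threshold, the time between events has an explicit positive lower bound [3]. Local relative thresholds behave differently, since events can accumulate when a local signal reaches zero [4,5,6].

Rodrigues, Oliveira, Krstić and Başar [1] combined the two subjects, giving each player a local relative trigger. For strictly diagonally dominant quadratic games, their Theorem 1 asserts exponential convergence of the average system and a positive dwell time. Later extremum seeking designs obtain a dwell time from an absolute threshold [7] or an offset [8], and prove convergence to a neighborhood of the optimum.

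The zero-crossing obstruction applies to [1]. Its dwell-time assertion fails for some initial conditions whenever the game matrix is not diagonal (Proposition 1). The natural repair is to characterize the remaining initial conditions and bound their dwell times, perhaps under stronger diagonal dominance. The natural extension is to replace diagonal dominance by stability of the continuous-time loop.

In this paper we show that neither can be carried out in full. For the average system and any common rational threshold, we prove the following.

1. In one fixed game with arbitrarily weak coupling, the Zeno-free rational initial conditions are not even recursively enumerable (Theorem 1).
2. In another such game, the positive dwell times have no positive lower bound computable from the initial condition (Theorem 2).
3. In a fixed game that is not diagonally dominant, but whose continuous-time loop is globally exponentially stable, convergence from a given rational initial condition is undecidable (Theorem 3).

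These are worst-case statements about exact data. They do not exclude sufficient conditions for a dwell time, and they say nothing about typical initial conditions.

Event-triggered linear loops are known to produce chaotic traffic [9]. Undecidability is known for systems with piecewise-constant derivatives [10], saturated linear recursions [11,12] and, recently, signed ReLU Hawkes processes [13]. We borrow two ideas: computing with saturated recursions, from Siegelmann and Sontag [11], and storing numbers in differences of firing times, from Maass's work on spiking neurons [14]. Those constructions do not apply directly here. The only nonlinearity is the prescribed trigger, all players first sample at the same instant, and in Theorems 1 and 2 the game matrix must be close to $-I$. To our knowledge, undecidability has not been shown before for this triggering rule.

## 2 $N$-Player Game with Quadratic Payoffs: Average Formulation

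Player $i$ chooses $\theta_i\in\mathbb R$ and has a quadratic payoff $J_i$, strictly concave in $\theta_i$. The pseudo-gradient $G=(\partial J_i/\partial\theta_i)_i$ has the form $H\theta+h$ with $H_{ii}<0$. Every matrix with negative diagonal arises in this way, for instance from

$$J_i(\theta)=\tfrac12H_{ii}\theta_i^2+\theta_i\sum_{j\ne i}H_{ij}\theta_j .$$

We take $H$ invertible. The Nash equilibrium $\theta^*$ is then unique, and $G=H\tilde\theta$ with $\tilde\theta=\theta-\theta^*$. Assumption 2 of [1] is strict diagonal dominance: $\sum_{j\ne i}|H_{ij}|<|H_{ii}|$ for all $i$.

Let $K=\operatorname{diag}(K_1,\dots,K_N)$ contain the positive gains. The continuous-time loop is $\dot{\tilde\theta}=KG$. In its event-triggered emulation, player $i$ uses its last sample $q_i$ of $G_i$:

$$\dot{\tilde\theta}=Kq,\qquad \dot G=HKq. \tag{1}$$

This is the average system of [1], written in the original time scale. Equation (44) of [1] prints $KH$, but its equations (45) and (47) give $HK$, which we use.

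## 3 Distributed Event-Triggered Tuning: Executions and Dwell Time

The following is the rule of [1, Definition 2], with simultaneous events made explicit.

**Definition 1 (Execution).** Let $\sigma_i\in(0,1)$, let $G(0)$ have no zero entry, and set $q(0)=G(0)$. With $q$ frozen, follow (1), and assign to player $i$ the infimum of the future times at which

$$|q_i-G_i(t)|>\sigma_i|G_i(t)|.$$

At the smallest of these times, all players attaining it *fire*, that is, they set $q_i=G_i$. Repeating this defines the *execution* on a maximal interval $[0,t_\infty)$. It is *Zeno* if $t_\infty<\infty$, and *complete* otherwise. Its *dwell time* is the infimum of the gaps between consecutive events of the same player, with $t=0$ counted as an event.

If $q_i>0$, player $i$ does not fire while $G_i$ is inside the *band*

$$\big[\,q_i/(1+\sigma_i),\ q_i/(1-\sigma_i)\,\big].$$

Since $G_i$ is piecewise affine, it first reaches an end of the band with nonzero slope, and the player fires at that instant. The case $q_i<0$ is symmetric. Three facts follow.

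- **Signs.** Neither $q_i$ nor $G_i$ vanishes or changes sign on $[0,t_\infty)$.
- **Scaling.** Multiplying $G_i$ and $q_i$ by a positive constant leaves the triggering condition unchanged.
- **Verification.** Suppose that $(G,q)$ solves (1) with $q(0)=G(0)$, that it has locally finitely many events, and that each player fires exactly on reaching an end of its band. By induction over the events, it is the execution.

Recall that a P-matrix is a matrix whose principal minors are all positive. The matrix $-H$ is a P-matrix under diagonal dominance, and also when $H+H^\top\prec0$.

**Proposition 1.** *Let the gains be positive and let all $\sigma_i\in(0,1)$.*

*(a) If $-H$ is a P-matrix, every complete execution converges exponentially to the Nash equilibrium.*

*(b) If $H$ is not diagonal, a nonempty open cone of initial conditions gives Zeno executions.*

*Proof.* Put $\bar\sigma=\max_i\sigma_i$, so that $(1-\bar\sigma)|G_i|\le|q_i|\le2|G_i|$.

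(a) Let $\Sigma$ be the diagonal matrix of the signs of $G(0)$. Then $B=-\Sigma HK\Sigma$ is a P-matrix, and so is $B^\top$. Every P-matrix maps some positive vector to a positive vector [15]. Choose $\pi>0$ with $B^\top\pi>0$, and let $V=\sum_i\pi_i|G_i|$. Since the signs are constant,

$$\dot V=-\sum_i(B^\top\pi)_i|q_i|\le-(1-\bar\sigma)\min_i\frac{(B^\top\pi)_i}{\pi_i}\,V.$$

(b) Let $A=HK$, and let $A_{ij}\neq0$ with $i\ne j$. Take $G_j(0)=-\operatorname{sgn}A_{ij}$ and $0<G_l(0)<\nu^2$ for $l\ne j$. Suppose the execution is complete. Grönwall's inequality gives $G(t)=G(0)+O(\nu)$ on $[0,\nu]$, so $\dot G_i\le-(1-\bar\sigma)|A_{ij}|+O(\nu)$ there. For small $\nu$ this forces $G_i(\nu)<0$, a change of sign. The positive multiples of these initial conditions form an open cone. $\square$

**Remark 1.** Part (b) is the known obstruction of [4,5,6]. The dwell-time proof in [1] bounds the time needed for $\|q-G\|$ to reach $\bar\sigma\|G\|$, but a single player can fire earlier. The same sign argument applies to the dithered estimate of [1], which vanishes twice in each probing period. Unless that estimate is identically zero, the rule cannot follow it with locally finitely many events. This is why we work with the average system.

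## 4 Closed-Loop System as a Computing Device

In Sections 4 and 5 all players have the same rational threshold $\sigma\in(0,1)$. Put

$$\rho=\frac1{1+\sigma}\in(\tfrac12,1),\qquad R=\frac1{1-\sigma},\qquad \delta=1-\rho,\qquad \eta=\frac1{48}.$$

We build a rational system $\dot g=Aq$ with positive states and rescale it to the form (1) afterwards. Every player starts at $g(0)=1$ unless stated otherwise.

The *height* of a player is

$$z=\frac{g-\rho q}{\delta q}.$$

It equals $1$ just after the player fires, and it obeys $\dot z=\dot g/(\delta q)$ until the next firing. The ends of the band are $z=0$ and $z=(R-\rho)/\delta>2$. Thus the player does not fire while $0<z\le2$.

*Cycle* $k$ is the interval $[k,k+1)$, and $s=t-k$ is the local time in it.

### 4.1 Delays and Clocks

Under the trigger, a first-order lag becomes an exact delay.

**Lemma 1.** *Let $v$ be a positive, right-continuous step signal that is constant for $t<0$. Suppose that each jump multiplies $v$ by $\rho$ or $R$, and that the jumps are more than $\phi>0$ apart. A player with*

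$$\dot g=(v-q)/\phi,\qquad g(0)=v(0^-),$$

*satisfies $q(t)=v(t-\phi)$.*

*Proof.* The player rests at $g=q=v$ until $v$ jumps. The new value of $v$ is an end of the player's band. The state moves toward it with constant velocity $(v-q)/\phi$ and arrives after time $\phi$. The player then fires and rests again. $\square$

A *master* is a player with $\dot g_\circ=-\delta q_\circ$. It fires at the integers, and $q_\circ=\rho^k$ in cycle $k$.

For rational $\phi\in(0,1)$, a *follower* obeys $\dot g_\phi=(\rho q_\circ-q_\phi)/\phi$. Lemma 1, with $v=1$ for $t<0$, gives

$$(q_\phi-\rho q_\circ)/\delta=\rho^k\,\mathbf 1_{[0,\phi)}(s).$$

Let $\psi$ be a step function on $[0,1)$ with rational values and breakpoints. Then $\rho^k\psi(s)$ is a rational linear combination of the samples of the master and of one follower per breakpoint. We call it a *clock signal*. It may be used in the equation of any other player.

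A second master with its own followers, all started at $1+\xi$, produces $(1+\xi)\rho^k\psi(s)$. By subtraction, $\xi\rho^k\psi(s)$ is also available. The parameter $\xi\in[0,1]$ enters only through the initial condition.

### 4.2 Cells

A *cell* is a player specified by a time $w\in\{\frac14,\frac34\}$, an input signal $U$, and a *profile* $F$. A profile is a continuous, nonincreasing, piecewise affine function on $[0,\infty)$ with rational data, such that $F(0)\le4$ and $F=0$ on $[4,\infty)$. Define

$$T(x)=x+\rho\big(F(0)-F(x)\big),\qquad X=T^{-1}.$$

Since $T'\ge1$, the derivative $X'$ is a step function with values in $(0,1]$. The *pulse* of the cell is

$$p=\frac{q-\rho^{k+1}}{\delta}-\rho^k\,\mathbf 1_{[0,w)}(s),$$

which is $q/\delta$ plus a clock signal. The cell obeys

$$\dot g=\delta\big(-p+\rho^k\psi(s)+U\big), \tag{2}$$

where

$$\psi(s)=\begin{cases}-4(1-2\eta), & w-\frac14\le s<w,\\[2pt] 1-X'\big((s-w)/\eta\big), & w\le s<w+\frac14,\\[2pt] 0,&\text{otherwise.}\end{cases}$$

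We call $[w-\frac14,w+\frac14)$ the cell's *working half* of the cycle.

**Lemma 2.** *Suppose that a cell begins its working half of cycle $k$ with $q=\rho^k$ and $z=1+\eta(x-2)$, where $1\le x\le7$. Suppose that $U=0$ during this half. Then the cell fires exactly once in this half, at $s=w+\eta T(x)$, and its pulse there is*

$$p=\rho^k\,\mathbf 1_{[w,\,w+\eta T(x))}(s).$$

*It ends the half with $q=\rho^{k+1}$ and $z=1+\eta F(x)$.*

*Proof.* For $s<w$ we have $p=0$ and $\dot z=-4(1-2\eta)$. The height therefore decreases to $\eta x>0$ at $s=w$.

Write $s=w+\eta\nu$ with $0\le\nu\le12$. Until the cell fires, $p=\rho^k$ and $\dot z=-X'(\nu)$, so $z=\eta(x-X(\nu))$. This first vanishes at $\nu=T(x)\le7+4\rho<12$.

The height then restarts at $1$, with $q=\rho^{k+1}$, $p=0$ and $\dot z=(1-X'(\nu))/\rho\ge0$. The definition of $T$ gives

$$\nu-X(\nu)=\rho\big(F(0)-F(X(\nu))\big).$$

In particular $X(12)\ge8$, so $F(X(12))=0$. The total rise of $z$ is

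$$\frac\eta\rho\Big[\nu-X(\nu)\Big]_{T(x)}^{12}=\eta F(x)\le4\eta,$$

and no further event occurs. $\square$

Outside its working half, a cell that fires as in Lemma 2 has $p=\psi=0$. There it simply integrates its input: $\dot z=U/q$.

### 4.3 Simulation of a Saturated Recursion

Let $\operatorname{sat}(x)=\min\{1,\max\{0,x\}\}$, applied entrywise. Consider a recursion in $[0,1]^d$ with rational coefficients,

$$y(m+1)=\operatorname{sat}\big(Wy(m)+\beta+\xi\beta'\big),\qquad y(0)=0. \tag{3}$$

Choose a perfect square $M\ge1$ such that

$$M\ge\sum_j|W_{ij}|+|\beta_i|+|\beta_i'|\quad\text{for all }i. \tag{4}$$

For each coordinate $i$ we use three cells. The cells $a_i$ and $b_i$ have $w=\frac14$, and the cell $c_i$ has $w=\frac34$. Their profiles are

$$F_a(x)=4-\operatorname{sat}(M(x-2))-3\operatorname{sat}(x-3),\qquad F_b(x)=4-4\operatorname{sat}(x-3),\qquad F_c=0.$$

Define

$$D_i=p_{a_i}-p_{b_i},\qquad E_i=p_{c_i}-\rho^k\,\mathbf 1_{[3/4,\,3/4+2\eta)}(s),$$

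and take the inputs

$$U_{c_i}=-D_i,\qquad U_{a_i}=U_{b_i}=\frac\rho M\Big(\sum_jW_{ij}E_j+4\eta(\beta_i+\xi\beta_i')\rho^k\,\mathbf 1_{[3/4,1)}(s)\Big). \tag{5}$$

The value $y_i$ will be stored in the difference between the firing times of $a_i$ and $b_i$, and $c_i$ relays it. The steep part of $F_a$ makes up for the small factor $1/M$ in (5). This is what allows weak coupling.

The clock signals in (2) and (5) have at most nine breakpoints, all in $[\frac14,1)$. The second master needs only the follower $\phi=\frac34$. We call the resulting system, of at most $3d+12$ players, the *core*. Its matrix is rational and independent of $\xi$.

**Proposition 2.** *For every $\xi\in[0,1]$, the execution of the core is complete and has dwell time at least $\frac14$. Each player fires once per cycle, multiplying its sample by $\rho$. The signal $D_i$ vanishes except as follows:*

- *in cycle $2m$, it equals $\rho^{2m}$ on an interval of length $\eta\rho\,y_i(m)$ contained in $\frac14<s\le\frac13$;*
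- *in cycle $2m+1$, it equals $-\rho^{2m+1}$ on an interval of length $\eta\,y_i(m)$.*

*Proof.* We describe a trajectory and check that it is the execution. Write the heights of $a_i$ and $b_i$ at time $k$ as $1+\eta(x_a-2)$ and $1+\eta(x_b-2)$.

The induction hypothesis at time $k$ has three parts. All cells have $q=\rho^k$. Each $c_i$ has height $1$. Finally, $x_a$ and $x_b$ are as in the first two rows of the table, where $y_i=y_i(m)$ and $|u_i|\le1$, and where $\operatorname{sat}(Mu_i)=y_i$ if $k=2m$. The remaining rows follow by substitution.

| | $k=2m$ | $k=2m+1$ |
|---|---|---|
| $x_a$ | $2+u_i$ | $6+u_i-y_i$ |
| $x_b$ | $2+u_i$ | $6+u_i$ |
| $F_a(x_a)$ | $4-y_i$ | $0$ |
| $F_b(x_b)$ | $4$ | $0$ |
| $T_a(x_a)$ | $2+u_i+\rho y_i$ | $6+u_i-y_i+4\rho$ |
| $T_b(x_b)$ | $2+u_i$ | $6+u_i+4\rho$ |
| $v_i:=T_b(x_b)-T_a(x_a)$ | $-\rho y_i$ | $y_i$ |

The hypothesis holds at $k=0$ with $u_i=0$.

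*First half of the cycle.* As long as no $c_j$ fires, the inputs of $a_i$ and $b_i$ vanish, so Lemma 2 applies to them. The table gives the stated form of $D_i$, because $1\le T_b\le T_a\le4$ in even cycles and $\frac14+4\eta=\frac13$.

In both cases $D_i$ has constant sign and integral $-\eta\rho^kv_i$. The height of $c_i$ therefore moves monotonically from $1$ to $1+\eta v_i$. So $c_i$ indeed does not fire.

*Second half of the cycle.* As long as $a_i$ and $b_i$ do not fire again, $D_i=0$. Lemma 2 applies to $c_i$ with $x=2+v_i\in[1,3]$. That cell ends the cycle with sample $\rho^{k+1}$ and height $1$. The signal $E_i$ has constant sign and integral $\eta\rho^kv_i$.

Meanwhile $a_i$ and $b_i$ hold the sample $\rho^{k+1}$. By (5), their heights change by $\eta u_i^+$, where

$$u^+=\frac1M\big(Wv+\beta+\xi\beta'\big).$$

By (4), the total variation of each of these heights is at most $\eta$. Hence $a_i$ and $b_i$ do not fire, and $|u_i^+|\le1$.

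At time $k+1$, the cells $a_i$ and $b_i$ have the new parameters $2+F_a(x_a)+u_i^+$ and $2+F_b(x_b)+u_i^+$. For even $k$, these are the entries of the odd column. For $k=2m+1$, both equal $2+u_i^+$, and $v=y(m)$ gives $\operatorname{sat}(Mu^+)=y(m+1)$. This closes the induction.

The clock players have period $1$ and first fire no earlier than $t=\frac14$. Each cell always fires in the same quarter of the cycle, which is never the first. This gives the dwell time. $\square$

### 4.4 Rescaling of the Actions

Call a rational pair $(H,K)$ *$\varepsilon$-weakly coupled* if

$$H_{ii}=-1,\qquad \sum_i\sum_{j\ne i}|H_{ij}|\le\varepsilon,\qquad \delta\le K_i\le4 .$$

An *observer* is an additional player whose equation may involve the samples of the core, but whose own sample appears in no other equation.

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and let $M$ be large enough. Let $A$ be the matrix of the core, possibly with one observer that has rational coefficients and diagonal entry $-\delta$ or $-2\delta$. Then $SAS^{-1}=HK$ for some positive rational diagonal matrix $S$ and some $\varepsilon$-weakly coupled pair $(H,K)$. In particular, $A$ is Hurwitz.*

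*Proof.* Put $K_i=-A_{ii}$. This is $\delta$ for a master, $1/\phi\in(1,4]$ for a follower, and $1$ for a cell.

Assign the layers $0,1,2,3$ to the masters, the followers, the cells and the observer. The matrix $A$ is block lower triangular with respect to these layers. The only off-diagonal entries within a layer are

$$A_{c_ia_i}=-1,\qquad A_{c_ib_i}=1,\qquad A_{a_ic_j}=A_{b_ic_j}=\rho W_{ij}/M.$$

Let $S$ equal $\gamma^l$ on layer $l$, with an extra factor $M^{-1/2}$ on the cells $c_i$. Set $H=SAS^{-1}K^{-1}$, so that $H_{ii}=-1$.

The off-diagonal entries of $H$ within layers have total absolute value $2M^{-1/2}(d+\rho\sum_{i,j}|W_{ij}|)$. This is at most $\varepsilon/2$ for large $M$. With $M$ fixed, the other off-diagonal entries are $O(\gamma)$, so a small rational $\gamma>0$ brings their total below $\varepsilon/2$.

Finally, $HK$ has a negative diagonal and is strictly diagonally dominant by columns. It is therefore Hurwitz. $\square$

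By the scaling property, $G=Sg$ is the execution of (1), with the same event times as $g$.

## 5 Undecidability Analysis

Fix a counter machine $\mathcal C$ for which halting on the input $n\in\mathbb N$ is undecidable. If $\mathcal C$ halts on $n$, let $m_*=m_*(n)$ be its number of steps plus two, and put $k_*=2m_*$.

Appendix A gives a recursion (3) with the following property when $\xi=2^{-n}$. The coordinates $y_1$ and $y_2$ are zero at all times, except that, if $\mathcal C$ halts on $n$,

$$y_1(m_*)=1,\qquad y_2(m_*)=\rho^{k_*}. \tag{6}$$

We use the core of this recursion. Its dimension $d$ depends only on $\mathcal C$, and every game below has at most $3d+20$ players.

A *test family* is a sequence of initial conditions

$$\tilde\theta(0)=\vartheta+2^{-n}\vartheta',\qquad n\in\mathbb N,$$

where $\vartheta$ and $\vartheta'$ are rational and $H(\vartheta+\xi\vartheta')$ has positive entries for all $\xi\in[0,1]$. The initial conditions $H^{-1}Sg(0)$ of our construction have this form. By homogeneity, they can be placed in any neighborhood of the equilibrium.

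**Theorem 1.** *For every rational $\sigma\in(0,1)$ and every $\varepsilon\in(0,1)$, there are an $\varepsilon$-weakly coupled pair $(H,K)$ and a test family with the following properties.*

- *If $\mathcal C$ does not halt on $n$, the $n$th execution is complete and has dwell time at least $\frac14$.*
- *If $\mathcal C$ halts on $n$, the $n$th execution is Zeno, with $k_*<t_\infty<k_*+1$.*

*Consequently, in this fixed game, the set of rational initial conditions with a complete execution is not recursively enumerable. Neither is the set of those with a positive dwell time.*

*Proof.* Add to the core the observer

$$\dot g=-\delta q-\frac2{\eta\rho}D_1,$$

and apply Lemma 3. While $D_1=0$, the observer behaves like a master. Proposition 2 therefore settles the nonhalting case.

If $\mathcal C$ halts, then $g(k_*)=\rho^{k_*}$. By (6) and Proposition 2, the first pulse of $D_1$ occurs in cycle $k_*$ and has integral $\eta\rho^{k_*+1}$. Suppose the execution lasted beyond this pulse. Since $q>0$, the state $g$ would fall by at least $2\rho^{k_*}$ and change sign, which is impossible.

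The set of nonhalting inputs is not recursively enumerable, and the $n$th initial condition is computable from $n$. This proves the last two assertions. $\square$

The next theorem shows that knowing a dwell time exists does not help to bound it.

**Theorem 2.** *For every rational $\sigma\in(0,1)$ and every $\varepsilon\in(0,1)$, there are an $\varepsilon$-weakly coupled pair $(H,K)$ and a test family whose executions are all complete, with dwell times $\tau(n)>0$, such that*

$$\tau(n)<(1+\sigma)^{-2m_*(n)}\quad\text{whenever }\mathcal C\text{ halts on }n.$$

*No computable function $f:\mathbb N\to\mathbb Q$ satisfies $0<f(n)\le\tau(n)$ for all $n$.*

*Proof.* Use the observer

$$\dot g=-2\delta q-D_2/\eta,$$

and apply Lemma 3. While $D_2=0$, the observer fires at intervals of $\frac12$. This settles the nonhalting case.

Suppose that $\mathcal C$ halts, and put $Q=\rho^{2k_*}$. Then $g=q=Q$ at time $k_*$. The first pulse of $D_2$ lies in $\frac14<s\le\frac13$ and has length $\eta\rho^{k_*+1}$. It contributes $-\rho Q$ to $g$.

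From $s=0$ to the end of this pulse, $g$ decreases, so $q\le Q$. The term $-2\delta q$ thus removes at most $2\delta Q/3$, and

$$g\ge Q-\tfrac23\delta Q-\rho Q=\tfrac13\delta Q>0.$$

Only finitely many events occur in this interval.

The same term removes $\delta Q/2$ by the time $s=\frac14$. Since $\rho>\frac12$, at the end of the pulse

$$g\le Q-\tfrac12\delta Q-\rho Q=\tfrac12\delta Q<\rho^2Q.$$

At the start of the pulse, $g>\rho Q$. So the observer fires at both levels $\rho Q$ and $\rho^2Q$ during the pulse, which gives $\tau(n)<\rho^{k_*}$.

After this pulse, the forcing $-D_2/\eta$ is bounded and nonnegative, and it vanishes for $t\ge k_*+2$. Since $\dot g\ge-4\delta g$, the state stays between two positive constants until that time, with a bounded derivative. The observer therefore fires finitely often until then, and at intervals of $\frac12$ afterwards. Hence the execution is complete and $\tau(n)>0$.

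A computable $f$ as in the statement would give a computable upper bound on $m_*(n)$ for the halting inputs. Running $\mathcal C$ for that many steps would decide halting. $\square$

**Remark 2.** The games of Theorems 1 and 2 are strictly diagonally dominant, so their complete executions converge by Proposition 1. For small $\varepsilon$ they also satisfy the threshold condition used in the proof of [1, Theorem 1],

$$\sigma<\frac{\lambda_{\min}\big(-PHK-(PHK)^\top\big)}{2\|PHK\|}\quad\text{for some }P\succ0. \tag{7}$$

Indeed, $P=K^{-1}$ gives $\|PHK+I\|\le4\varepsilon/\delta$, so the right-hand side tends to $1$ as $\varepsilon\to0$.

We now keep stability of the continuous-time loop but drop diagonal dominance.

**Theorem 3.** *For every rational $\sigma\in(0,1)$, there are a rational Hurwitz matrix $H$ with negative diagonal and a test family with the following properties for $K=I$.*

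- *Every execution of the family is complete and has dwell time at least $\sigma/50$.*
- *If $\mathcal C$ does not halt on $n$, the $n$th execution converges exponentially to the Nash equilibrium.*
- *If $\mathcal C$ halts on $n$, the $n$th execution diverges exponentially.*

*Proof.* The proof has two parts. We first add an unstable player that escapes when $\mathcal C$ halts. We then make the matrix Hurwitz without changing the executions.

**A. An Escaping Player**

Add to the core a player with

$$\dot g_1=50(q_1-q_\circ)-\delta q_\circ+\frac{\delta}{\eta\rho}D_1,$$

where $q_\circ$ is the sample of the first master. While $D_1=0$, this player copies that master. If $\mathcal C$ does not halt, it does so forever.

Suppose that $\mathcal C$ halts. In cycle $k_*$, the player's height is $1-s$ plus a ramp, which rises from $0$ to $1$ during the pulse. The height stays in $[\frac23,\frac74]$ and equals $1$ at $s=1$. The player thus skips an event, and $g_1=q_1=\rho^{k_*}$ at time $k_*+1$.

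From then on $-q_\circ\le D_1\le0$. As long as $q_1\ge\rho^{k_*}$, we also have $q_\circ\le\rho q_1$. Using $1/\eta=48$, we get

$$\delta q_1\le\delta(50-\rho-48)\,q_1\le\dot g_1\le50\,q_1 .$$

All later events therefore multiply $q_1$ by $R$, and their spacing lies between $(R-1)/50$ and $(R-1)/\delta$. So $g_1$ diverges exponentially. Since $R-1>\sigma$, this player has dwell time at least $\sigma/50$ in both cases.

**B. Stabilization of the Continuous-Time Loop**

Put $\phi=\sigma/200$ and add three players:

$$\dot g_2=\frac{q_1-q_2}{\phi},\qquad \dot g_3=\frac{q_2-q_3}{\phi},\qquad \dot g_4=\frac{q_1-q_4}{2\phi}.$$

Extend $q_1$ by the value $1$ to negative times. By Lemma 1, these players hold delayed copies of $q_1$, and

$$q_3(t)=q_1(t-2\phi)=q_4(t). \tag{8}$$

Let $B_0$ be the $4\times4$ matrix of coefficients among players $1,\dots,4$, and let $C=(0,0,-1,1)$. The continuous-time counterpart of (8) fails, because

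$$C(\lambda I-B_0)^{-1}(1,0,0,0)^\top=\frac{\phi^2\lambda^2}{(\lambda-50)(1+\phi\lambda)^2(1+2\phi\lambda)}.$$

This transfer function has order four and no cancellation. The pair $(C,B_0)$ is therefore observable, and some rational column $L$ makes $B=B_0+LC$ Hurwitz. Replacing $B_0$ by $B$ adds the term $L(q_4-q_3)$ to the equations. By (8), the executions of the family do not change.

To obtain a negative diagonal, use two copies of these four players. Give both copies the same initial state and the same forcing from the core, and couple them through the matrix

$$\begin{pmatrix}B-\mu I&\mu I\\ \mu I&B-\mu I\end{pmatrix}.$$

Here $\mu>0$ is rational and exceeds every diagonal entry of $B$. The new terms vanish when the copies agree, so each copy follows the execution already found. This matrix is similar to $\operatorname{diag}(B,B-2\mu I)$, and is thus Hurwitz.

Let $H$ be the matrix of the core together with these eight players. It is block triangular with negative diagonal, and the core block is Hurwitz by Lemma 3. So $H$ is Hurwitz. The initial conditions $H^{-1}g(0)$ form the required test family. $\square$

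**Remark 3.** The game of Theorem 3 is chosen after $\sigma$, and it cannot satisfy (7). By Proposition 1(a), the Hurwitz property in this theorem cannot be strengthened to the requirement that $-H$ be a P-matrix. Enforcing a waiting time after each event, as in [5], leaves these executions unchanged if the waiting time is at most $\sigma/50$.

## 6 An Oligopoly Example

Zeno behavior of the average system already occurs in the four-firm example of [1]. The parameters given there yield

$$0.342\,H=\begin{pmatrix}-2.16&0.6&0.3&0.18\\0.6&-1.68&0.15&0.09\\0.3&0.15&-0.99&0.045\\0.18&0.09&0.045&-0.63\end{pmatrix},\qquad 0.342\,h=\begin{pmatrix}50.4\\34.2\\16.875\\9\end{pmatrix}.$$

The reported equilibrium is $(42.8818,\,40.9300,\,37.8363,\,35.0874)$. At this point every entry of $0.342\,(H\theta+h)$ is below $7\cdot10^{-5}$ in absolute value. The smallest dominance margin of $0.342\,H$ is $0.315$, so each reported price is within $3\cdot10^{-4}$ of the true one. In particular, $\theta_4^*<35.09$.

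The initial prices in [1] are $(52,\,40.93,\,33.5,\,35.09)$, for which

$$0.342\,G(0)=(-20.9958,\ 4.8207,\ 7.02855,\ 1.4445)^\top .$$

Firm 4 starts above its equilibrium price with a positive marginal profit. Since signs are constant, it raises its price for as long as the execution exists. A complete execution would converge, by Proposition 1(a). This execution is therefore Zeno, for all positive gains and all thresholds $\sigma_i\in(0,1)$.

Here a sign test at $t=0$ settles the question. Theorem 1 shows that no algorithm settles it for all diagonally dominant games.

## 7 Conclusions

The two parts of the main theorem of [1] have different limits for the average system. Convergence of complete executions extends to all thresholds below one and to all games in which $-H$ is a P-matrix. With only a Hurwitz game matrix, convergence from a given initial condition becomes undecidable.

The dwell-time assertion fails for every nondiagonal game matrix. Even under arbitrarily weak coupling, there is in general no algorithm that recognizes the initial conditions having a dwell time, and none that bounds this time from below. An offset [8] or a timer [5] avoids these two obstacles by supplying a dwell time by design.

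We have not determined whether the undecidability results hold for potential games, where $H$ is symmetric, or for a small number of players. We also leave open whether convergence from *all* initial conditions is undecidable.

## Appendix A: Counter Machines and Saturated Recursions

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many instructions. Each instruction is of one of three kinds:

- increment a counter and jump;
- test a counter, jump to one instruction if it is zero, and otherwise decrement it and jump to another;
- halt.

We may assume that there is only one halt instruction. The input $n$ is placed in the first counter, and the other counters start at zero. Every recursively enumerable subset of $\mathbb N$ is the set of halting inputs of some counter machine [16]. This provides $\mathcal C$.

The next lemma is a variant of the simulation in [11]. We include a proof because we need the particular outputs (6).

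**Lemma A.1.** *There is a rational recursion (3), of dimension depending only on $\mathcal C$, with the following property for $\xi=2^{-n}$. The coordinates $y_1$ and $y_2$ vanish at all times, except for the values (6) when $\mathcal C$ halts on $n$.*

*Proof.* Add to the flow graph of $\mathcal C$ an entry edge into the first instruction and an exit edge out of the halt instruction. The entry is move $1$. If $\mathcal C$ halts, the exit is move $m_*\ge2$.

Use a coordinate $o$ with $o^+=\operatorname{sat}(1)$, so that $1-o$ indicates $m=0$. For each edge $\alpha$ and each counter $j$, use coordinates $e_\alpha$, $x_{\alpha j}$ and $\zeta_{\alpha j}$. We maintain the following invariant. If move $m$ follows $\alpha$ and leaves the values $n_j$ in the counters, then at time $m$

$$e_\alpha=1,\qquad x_{\alpha j}=2^{-n_j},\qquad \zeta_{\alpha j}=\mathbf 1\{n_j=0\}.$$

Otherwise all coordinates of $\alpha$ vanish at time $m$.

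For an edge $\alpha$ leaving an instruction, let $\bar e$, $\bar x_j$ and $\bar\zeta_j$ be the sums of the corresponding coordinates over the edges entering that instruction. Put

$$\chi_\alpha=\begin{cases}\bar e,&\alpha\text{ is an increment or the exit},\\ \bar\zeta_l,&\alpha\text{ is the zero branch of a test of counter }l,\\ \bar e-\bar\zeta_l,&\alpha\text{ is the other branch of that test}.\end{cases}$$

For the entry edge, put $\chi_\alpha=1-o$, $\bar x_1=\xi$, and $\bar x_j=1$ for $j>1$. Let $r_{\alpha j}$ be $\frac12$ if $\alpha$ increments counter $j$, $2$ if it decrements it, and $1$ otherwise. Define

$$u_{\alpha j}=r_{\alpha j}\bar x_j-2(1-\chi_\alpha),$$

$$e_\alpha^+=\operatorname{sat}(\chi_\alpha),\qquad x_{\alpha j}^+=\operatorname{sat}(u_{\alpha j}),\qquad \zeta_{\alpha j}^+=\operatorname{sat}(2u_{\alpha j}-1).$$

Under the invariant, $\chi_\alpha=1$ if the next move follows $\alpha$, and $\chi_\alpha=0$ otherwise. In the first case $u_{\alpha j}=2^{-n_j'}$, where $n_j'$ is the new value of counter $j$. In the second case $u_{\alpha j}\le0$. The invariant is preserved in both cases.

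Take $y_1=e_{\rm exit}$. Add two further coordinates, with

$$\varpi^+=\operatorname{sat}\big(\rho^2(\varpi+1-o)\big),\qquad y_2^+=\operatorname{sat}\big(\rho^2\varpi+\chi_{\rm exit}-1\big).$$

Then $\varpi(m)=\rho^{2m}$ for $m\ge1$. Hence $y_2(m_*)=\rho^{2m_*}$, and $y_2$ vanishes at all other times. Every argument of $\operatorname{sat}$ is a rational affine function of the coordinates and of $\xi$, as (3) requires. $\square$

## References

[1] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and T. Başar. Distributed event-triggered Nash equilibrium seeking for noncooperative games. arXiv:2505.06691, 2025.

[2] P. Frihauf, M. Krstić and T. Başar. Nash equilibrium seeking in noncooperative games. *IEEE Trans. Automat. Control* 57, 2012.

[3] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control* 52, 2007.

[4] D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. *IEEE Trans. Automat. Control* 59, 2014.

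[5] P. Tallapragada and N. Chopra. Decentralized event-triggering for control of nonlinear systems. *IEEE Trans. Automat. Control* 59, 2014. arXiv:1302.4019.

[6] Z. Sun, N. Huang, B. D. O. Anderson and Z. Duan. Comments on "Distributed event-triggered control of multi-agent systems with combinational measurements". *Automatica* 92, 2018.

[7] M. Abdelgalil and J. I. Poveda. On event-triggered extremum seeking via standard and Lie-bracket averaging: a hybrid dynamical systems approach. arXiv:2512.09113, 2025.

[8] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić and Z.-P. Jiang. Robust event-triggered extremum seeking: a small gain paradigm. arXiv:2612.06890, 2026.

[9] G. de A. Gleizer and M. Mazo Jr. Chaos and order in event-triggered control. arXiv:2201.04462, 2022.

[10] E. Asarin, O. Maler and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.* 138, 1995.

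[11] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[12] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62, 2001.

[13] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[14] W. Maass. Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8, 1996.

[15] D. Gale and H. Nikaidô. The Jacobian matrix and global univalence of mappings. *Math. Ann.* 159, 1965.

[16] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
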